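# Dependence Squares the Dimension: Minimax Rates for Forecasting Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax excess risk of forecasting non-stationary non-mixing processes with linear classifiers. Suppose the conditional risk of each classifier on $\mathbb R^d$ changes by at most $\gamma>0$ per step. After $T$ observations the optimal excess risk is of order

$$\min\Big\{1,\ \sqrt{d/T}+(d\gamma)^{1/3}+d^2/T+d\sqrt\gamma\Big\}.$$

The last two terms are absent for independent data. Even with noise-free labels and arbitrarily small discrepancy, every forecaster needs order $d^2/\epsilon$ observations to reach error $\epsilon$, against $d/\epsilon$ in the i.i.d. case. The square comes from the longest increasing subsequence of a random sequence. We also prove a general transfer theorem: for any bounded loss and any class of $N$ hypotheses, every i.i.d. learning guarantee yields a forecasting guarantee, with a factor $O(\log\log N)$ in the sample size and in the error.

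## 1. Introduction

A forecaster is trained on a single trajectory, whose observations are usually neither independent nor identically distributed. One branch of learning theory handles dependence through mixing conditions, first for stationary processes (Yu, 1994; Mohri and Rostamizadeh, 2009) and later for non-stationary ones (Hanneke and Yang, 2019; Brock and Nagler, 2026).

A second branch keeps independence and lets the distribution drift by $\gamma$ per step. For classes of VC dimension $d$, the optimal excess risk is then of order $(d\gamma)^{1/3}$ (Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) showed that this rate survives when drift is measured by the *discrepancy*, which records only changes in the risks of the hypotheses.

Kuznetsov and Mohri (2018) dispensed with both mixing and independence. Their bounds on the conditional risk add a discrepancy term to a sequential complexity. Related guarantees use online regret (Kuznetsov and Mohri, 2016). However, these bounds need not vanish for linear classifiers, even in the plane and at zero discrepancy. The lower bound that Kuznetsov and Mohri invoke is that of Barve and Long, which concerns independent data. This leaves open what dependence actually costs.

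Dawid and Tewari (2022) proved that online learnability is necessary when the conditional risks are unrestricted and the target is their time average. Guarantees in terms of VC dimension are known under smoothness constraints on the conditional distributions (Blanchard et al., 2026), or with access to a simulator (Voitovych et al., 2026). Small discrepancy provides neither.

Our main result, Theorem 5, settles the question for linear classifiers, for all $d$, $T$ and $\gamma>0$. **Dependence adds $d^2/T+d\sqrt\gamma$ to the minimax rate.** At a fixed small accuracy, the required sample size rises from order $d$ to $d^2$, and the tolerable drift falls from order $1/d$ to $1/d^2$. The lower bound holds for all forecasters, including randomized and improper ones.

Our second result, Theorem 1, limits the cost of dependence for arbitrary losses. Any i.i.d. learner for a class of $N$ hypotheses yields a forecaster, with an overhead of order $\log\log N$. No sequential complexity appears, and uniform convergence is not required.

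The proofs draw on several earlier ideas.

- The lower bound builds a process around patience sorting (Hammersley, 1972; Aldous and Diaconis, 1999). It exploits the fact that very different distributions can have close one-dimensional projections, a phenomenon exhibited by Zaitsev (1998).
- The upper bounds use minimax duality with the chain rule for information, as in Bayesian regret analysis (Russo and Van Roy, 2016; Bubeck et al., 2015). They also use low-information substitutes for the optimum (Dong and Van Roy, 2018) and chaining of information (Asadi et al., 2018).
- Reducing the dimension one constraint at a time is familiar from Seidel (1991).

Section 2 describes the setting. Section 3 gives the general bounds, and Section 4 treats linear classifiers. Section 5 proves the quadratic lower bound. Two routine arguments are placed in Appendix A.

## 2. Preliminaries

Let $\mathcal F$ be a class of measurable loss functions $f:\mathcal Z\to[0,1]$ on a standard Borel space. Let $Z_1,\dots,Z_{T+1}$ be adapted to a filtration $(\mathcal G_t)_{t\ge0}$. The *path-dependent risk* is

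$$R_t(f)=\mathbb E[f(Z_t)\mid\mathcal G_{t-1}],$$

computed from a regular conditional distribution. We complete all $\sigma$-fields, so that infima over Borel parameter sets are measurable. Our upper bounds hold for every filtration. Our lower bounds hold for the natural one.

A forecaster uses $Z_1^T=(Z_1,\dots,Z_T)$ and independent randomness to choose a hypothesis with loss function $\hat f$. Its excess risk is

$$\operatorname{Exc}=\mathbb E\Big[R_{T+1}(\hat f)-\inf_{f\in\mathcal F}R_{T+1}(f)\Big].$$

Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant, and $\asymp$ denotes equality up to universal constants.

### 2.1 Discrepancy Measure

The one-step discrepancy is

$$\delta_t=\sup_{f\in\mathcal F}|R_{t+1}(f)-R_t(f)|.$$

A process has *drift at most $\gamma$* if $\delta_t\le\gamma$ almost surely for all $t\le T$. For a block $B$ of consecutive times, put $\Gamma_B=\sum_{t\in B}\delta_t$.

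Our forecasters use only the last $n\le T$ observations. We relabel these as $Z_1,\dots,Z_n$, absorb the earlier past into $\mathcal G_0$, and write $\Gamma=\delta_1+\dots+\delta_n$. For every probability vector $q$, the discrepancy of Kuznetsov and Mohri (2018) satisfies

$$\operatorname{disc}(q)=\sup_{f\in\mathcal F}\Big(R_{n+1}(f)-\sum_{t\le n}q_tR_t(f)\Big)\le\Gamma .$$

Their Section 6 controls the discrepancy through such one-step changes, before bounding them by total variation.

### 2.2 Linear Classifiers

For $w,x\in\mathbb R^d$, let $h_w(x)=\operatorname{sgn}(w\cdot x)$, with $\operatorname{sgn}(0)=1$. The losses $f_w(x,y)=\mathbf 1\{h_w(x)\ne y\}$ form a class of VC dimension $d$. We write $R_t(w)$ for $R_t(f_w)$. A process is *noise-free* if, for some fixed $w^*$, we have $Y_t=h_{w^*}(X_t)$ almost surely for all $t$.

The following variant of the binary search example for thresholds shows why uniform convergence cannot be used. Take $d=2$ and maintain an interval, initially $(0,1)$. With probability $1/5$, emit the input $(0,1)$ with label $+1$. Otherwise, emit the input $(s,1)$, where $s$ is the current midpoint, with a fair random label. Keep the left half of the interval if that label is $+1$, and the right half if it is $-1$. Then

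$$R_t(w)=\tfrac25+\tfrac15\mathbf 1\{h_w(0,1)=-1\}$$

at all times, so the drift is zero.

Some threshold fits every random label and errs only at $s=0$. A classifier that is correct at $s=0$ is monotone in $s$, so it misses all the negative random labels or all the positive ones. With fixed probability weights $q$ and $\|q\|_2\to0$, the first has weighted empirical error near $1/5$, while the second has error at least about $2/5$. The excess risk of weighted empirical risk minimization therefore tends to $1/5$.

## 3. Generalization Bounds

Throughout this section, $\mathcal F$ has at most $N$ elements and forecasters return an element of $\mathcal F$.

**Theorem 1.** *Suppose an algorithm $A$, given $m$ i.i.d. examples from any distribution, returns an element of $\mathcal F$ with expected excess risk at most $\epsilon_m$. Put $K=\lceil\log_2(1+\log N)\rceil$. There is a forecaster using $n=2m(K+1)$ observations such that, for every process,*

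$$\operatorname{Exc}\le K\epsilon_m+\frac4{\sqrt m}+2\,\mathbb E\Gamma .$$

For VC classes, the overhead can be removed from the leading term.

**Theorem 2.** *Suppose $\mathcal F$ is $\{0,1\}$-valued, with VC dimension at most $v$, where $v\ge1$. Put $K=\lceil\log_2(2+v^{-1}\log N)\rceil$. For every $n$ there is a forecaster such that, for every process,*

$$\operatorname{Exc}\le C\Big(\sqrt{\frac vn}+\frac{vK^2}{n}\Big)+2\,\mathbb E\Gamma .$$

We first work with finite $\mathcal Z$. The next lemma, proved in Appendix A, lets the forecaster know the law of the process. The forecaster still does not observe $\mathcal G_0$.

**Lemma 3.** *Let $\mathcal Z$ be finite. If for each process some forecaster satisfies $\operatorname{Exc}-2\mathbb E\Gamma\le b$, then a single forecaster satisfies this for all processes.*

Fix a process. We start from the best hypothesis, which is hidden, and repeatedly exchange it for one that carries less information about the future. We stop when we reach a hypothesis that the forecaster can compute.

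Adjoin independent uniform random variables to $\mathcal G_0$. This changes no risks. A *comparator at time $\tau$* is a $\mathcal G_\tau$-measurable element $g$ of $\mathcal F$. Its information is the conditional mutual information

$$I_\tau(g)=I(g;Z_{\tau+1}^n\mid Z_1^\tau)=\sum_{t>\tau}I(g;Z_t\mid Z_1^{t-1}).$$

This quantity is nonincreasing in $\tau$. Among the next $\ell$ times there is a deterministic time $t$ with

$$I(g;Z_t\mid Z_1^{t-1})\le I_\tau(g)/\ell. \tag{1}$$

The *cost* of exchanging $g$ for $g'$ at time $t$ is $\mathbb E[R_t(g')-R_t(g)]$.

**Lemma 4.** *Let $g$ be a comparator at time $t-1$, and put $\iota=I(g;Z_t\mid Z_1^{t-1})$. In each case below there is a comparator $g'$ at time $t-1$ with the stated properties.*

*(a) Given $A$ as in Theorem 1, we have $I_{t-1}(g')\le m\iota$, and the cost is at most $\epsilon_m$.*

*(b) Suppose that, for every distribution $Q$, the class splits into at most $e^h$ cells of $L_1(Q)$-diameter at most $\eta\in(0,1]$. Then $I_{t-1}(g')\le h$, and the cost is at most*

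$$3\eta^{1/4}\sqrt\iota+\frac{4\iota}{2+\log(1/\eta)} .$$

*With one cell and $\eta=1$, the comparator $g'$ is a function of $Z_1^{t-1}$.*

**Proof.** Let $Q$ be the law of $Z_t$ given $Z_1^{t-1}$, and let $Q_g$ be its law given $(Z_1^{t-1},g)$. Then $\mathbb E\,D(Q_g\|Q)=\iota$, where $D$ is relative entropy. Write $Qf$ for $\int f\,dQ$. If $g'$ is generated from $(Z_1^{t-1},g)$ and fresh randomness, the cost equals

$$\mathbb E[g'(Z_t)-g(Z_t)]=\mathbb E[Q_g(g'-g)]. \tag{2}$$

(a) Draw $S\sim Q_g^{\otimes m}$ and set $g'=A(S)$. By (2), the cost is at most $\epsilon_m$. Given $Z_1^{t-1}$, the variables $Z_t^n\to g\to S\to g'$ form a Markov chain. Hence

$$I_{t-1}(g')\le I(g;S\mid Z_1^{t-1})\le\mathbb E\,D(Q_g^{\otimes m}\|Q^{\otimes m})=m\iota .$$

(b) Let $g'$ be a fixed minimizer of $Qf$ over the cell containing $g$. Given $Z_1^{t-1}$, it takes at most $e^h$ values, so $I_{t-1}(g')\le h$.

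The function $u=g'-g$ satisfies $|u|\le1$, $Qu\le0$ and $Qu^2\le\eta$. For $\lambda>0$, the variational formula for relative entropy and Taylor's formula give

$$\lambda Q_gu\le D(Q_g\|Q)+\log Qe^{\lambda u}\le D(Q_g\|Q)+\tfrac12\eta\lambda^2e^\lambda .$$

Put $L=1+\frac12\log(1/\eta)$. For $0<\lambda\le L$, the cost is thus at most $\iota/\lambda+e\sqrt\eta\,\lambda/2$. The infimum over this range is at most $\sqrt{2e\iota}\,\eta^{1/4}+2\iota/L$. ∎

Start with a minimizer $g$ of $R_1$, for which $I_0(g)\le\log N$. Make exchanges at increasing times, ending with a comparator $\hat f$ determined by the observations. Between exchanges, the risk of the current comparator changes by at most $\delta_t$ per step. Also $\min R_1\le\min R_{n+1}+\Gamma$. Therefore

$$\operatorname{Exc}\le\text{sum of the exchange costs}+2\,\mathbb E\Gamma. \tag{3}$$

**Proof of Theorem 1.** Divide time into $K+1$ blocks of length $2m$. In each of the first $K$ blocks, apply Lemma 4(a) at a time given by (1). Each exchange at least halves the information, which ends at most $2^{-K}\log N\le1$.

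In the last block, apply Lemma 4(b) with one cell and $\iota\le1/(2m)$. This costs at most $3.2/\sqrt m$. Now (3) and Lemma 3 give the result for finite $\mathcal Z$.

For general $\mathcal Z$, map each $z$ to one of finitely many representatives in $\mathcal Z$, so that every loss changes by at most $\alpha$. This changes $\operatorname{Exc}-2\mathbb E\Gamma$ by at most $(4n+2)\alpha$. Choose $\alpha$ to make that at most $0.8/\sqrt m$. ∎

**Proof of Theorem 2.** Identifying points with the same loss vector makes $\mathcal Z$ finite. We may assume $n\ge2K$, since otherwise the bound is trivial.

By Haussler (1995), an $s$-separated subset of $\mathcal F$ in $L_1(Q)$ has at most $e(v+1)(2e/s)^v$ elements for $0<s\le1$. Taking $s=\eta/2$, Lemma 4(b) applies with $h=v(5+\log(1/\eta))$.

For $j=K-1,\dots,0$, in this order, make one exchange in a block of length $m_j$ at diameter $\eta_j$, where

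$$m_j=\Big\lceil\frac n6\Big(2^{-j}+\frac1K\Big)\Big\rceil,\qquad \eta_j=\exp(1-2^j).$$

Use one cell when $j=0$. The lengths sum to at most $n/2+K\le n$.

The information after exchange $j$ is at most $5v2^j$, and initially it is at most $\log N\le v2^K$. So exchange $j$ can be made with $\iota\le10v2^j/m_j$. Its cost is at most

$$3\eta_j^{1/4}\sqrt{\frac{10v2^j}{m_j}}+\frac{40v}{m_j}\le C2^j\eta_j^{1/4}\sqrt{\frac vn}+\frac{240vK}{n}.$$

The series $\sum_j2^j\eta_j^{1/4}$ converges, so (3) and Lemma 3 finish the proof. ∎

Theorem 1 extends to any class containing a finite $\alpha$-net in the supremum norm. Round the output of $A$ to the net and let $N$ be its size. This adds $(K+1)\alpha$ to the bound.

For example, suppose the loss is $L$-Lipschitz in a parameter ranging over the unit ball of $\mathbb R^p$. Then $\log N\le p\log(1+2L/\alpha)$. Dimension-free i.i.d. guarantees, whether they come from stability or from norm-based complexities, thus transfer with an overhead logarithmic in $p$ and doubly logarithmic in $L/\alpha$.

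## 4. Linear Hypotheses with the Zero-One Loss

Let $\mathcal E_T(d,\gamma)$ be the minimax excess risk, relative to linear classifiers on $\mathbb R^d$, over processes with drift at most $\gamma$. Forecasters may return any classifier. Define $\mathcal E_T^0(d,\gamma)$ in the same way for noise-free processes. The following is our main result.

**Theorem 5.** *For all $d,T\ge1$ and $0<\gamma\le1$,*

$$\mathcal E_T(d,\gamma)\asymp\min\Big\{1,\ \sqrt{\frac dT}+(d\gamma)^{1/3}+\frac{d^2}T+d\sqrt\gamma\Big\}.$$

*If $d\ge2$ and $\min\{T,\gamma^{-1/2}\}\le e^d$, then*

$$\mathcal E^0_T(d,\gamma)\asymp\min\Big\{1,\ \frac{d^2}T+d\sqrt\gamma\Big\}.$$

*The noise-free lower bound needs only $d\ge2$. Both upper bounds are attained by forecasters that return linear classifiers.*

We prove the upper bounds here. The first step is to extract a finite list of candidates from the data.

For each nonzero subspace $V\subseteq\mathbb R^d$, choose a unit vector $w_V\in V$ in a Borel manner. Given a block $B$ of $m$ observations, the *children* of $V$ are the subspaces $V\cap u^\perp$, where $u$ is not orthogonal to $V$ and

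$$u\in\{w_V\}\cup\{X_t:t\in B\}\cup\{X_s\pm X_t:s,t\in B,\ s<t\}.$$

There are between $1$ and $m^2+1$ children, each of dimension $\dim V-1$.

Start with $\mathbb R^d$ and form $d$ generations, using one new block per generation. Let $\Lambda$ consist of $0$ and the vectors $\pm w_V$ for all nonzero subspaces in this tree. Then $|\Lambda|\le2(m^2+1)^d$.

**Lemma 6.** *For every process,*

$$\mathbb E\min_{w\in\Lambda}R_{dm+1}(w)\le\mathbb E\inf_{w\in\mathbb R^d}R_1(w)+\frac{4d}m+5\,\mathbb E\sum_{t\le dm}\delta_t .$$

**Proof.** Let $S_i$ be the union of the subspaces in generation $i$ and the vectors $\pm w_V$ from earlier generations. Thus $S_0=\mathbb R^d$ and $S_d=\Lambda$.

Condition on the past before the $i$th block $B$, and let $R$ be the risk at its first time. Both $R$ and $S_{i-1}$ are now fixed. Fix $w\in S_{i-1}$ and $\epsilon>0$. Call $w'$ *good* if $R(w')\le R(w)+\epsilon$, and *bad* otherwise. We claim that

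$$\mathbb P\big(S_i\text{ has no good point},\ \Gamma_B\le\epsilon/4\big)\le2e^{-m\epsilon/2}. \tag{4}$$

We may assume that $w$ lies in a subspace $V$ of generation $i-1$ and is not a multiple of $w_V$. Otherwise $S_i$ already contains a vector defining the same classifier. Write $w$ as a positive multiple of $w(s_0)$, where

$$w(s)=\cos(s)\,w_V+\sin(s)\,w_\perp,\qquad 0<s_0<\pi,$$

and $w_\perp\in V\cap w_V^\perp$ is a unit vector.

The points $w(0)$, $w(\pi/2)$ and $w(\pi)$ always belong to $S_i$, so we may assume they are bad. Let $s_-$ be the supremum of the bad parameters below $s_0$, and let $s_+$ be the infimum of those above it. Then $s_+-s_-\le\pi/2$, and $w(s)$ is good for $s_-<s<s_+$.

Say that $x$ *cuts* an interval if $s\mapsto w(s)\cdot x$ is not the zero function and has a zero in that interval. If $x$ does not cut $[s_0,s_+]$, then $h_{w(s)}(x)=h_w(x)$ on a neighborhood of this interval. Take bad parameters $s_l\to s_+$. For $t\in B$, Fatou's lemma gives

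$$\pi_t:=\mathbb P\big(X_t\text{ cuts }[s_0,s_+]\mid\mathcal G_{t-1}\big)\ge\limsup_l\big(R_t(w(s_l))-R_t(w)\big)\ge\epsilon-2\Gamma_B .$$

Since $(1-\pi_t)e^{\pi_t}\le1$, the variable $\mathbf 1\{\text{no cut in }B\}\exp(\sum_{t\in B}\pi_t)$ has expectation at most one. So the probability that there is no cut and $\Gamma_B\le\epsilon/4$ is at most $e^{-m\epsilon/2}$. The same holds for $[s_-,s_0]$.

Suppose both intervals are cut, by $x$ at $a\in[s_-,s_0]$ and by $x'$ at $b\in[s_0,s_+]$. If $a=s_0$ or $b=s_0$, then $w$ belongs to a child of $V$.

Otherwise $0<b-a<\pi$. The zeros of a nonzero sinusoid are $\pi$ apart, so $w(b)\cdot x\ne0$ and $w(a)\cdot x'\ne0$. Hence $|w(s)\cdot x|-|w(s)\cdot x'|$ vanishes at some $s\in(a,b)$. The good point $w(s)$ is then orthogonal to $x+x'$ or to $x-x'$. Neither vector is orthogonal to $w(a)\in V$, so $w(s)$ belongs to a child. This proves (4).

Integrating over $\epsilon$ gives

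$$\mathbb E\inf_{S_i}R\le R(w)+4/m+4\,\mathbb E\Gamma_B .$$

Take the infimum over $w\in S_{i-1}$. Replacing $R$ on the left by the risk at the first time after $B$ costs another $\mathbb E\Gamma_B$. Summing over the $d$ blocks proves the lemma. ∎

**Theorem 7.** *For every $n$, there is a forecaster returning a linear classifier such that, for every process,*

$$\operatorname{Exc}\le C\Big(\sqrt{\frac dn}+\frac{d^2}n\Big)+6\,\mathbb E\Gamma .$$

*There is also one such that, for every noise-free process,*

$$\operatorname{Exc}\le C\Big(\frac{d^2+d\log n}n+\mathbb E\Gamma\Big).$$

**Proof.** The bounds are trivial for $n<2d$. Otherwise put $m=\lfloor n/(2d)\rfloor$ and build $\Lambda$ from the first $dm$ observations. Its size is at most $N=2(m^2+1)^d$, and $\log N\le Cd\log n$.

Condition on this first part and apply Theorem 2 to $\Lambda$, with $v=d$, on the remaining $n'\ge n/2$ observations. The selection rule depends on the list only through its set of attainable loss vectors, so it can be chosen measurably. We have

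$$dK^2\le C(d+\log N)\le C(d^2+\log^2n)\le C(d^2+\sqrt n).$$

Let $\Gamma'$ and $\Gamma''$ be the discrepancy sums of the two parts. By Lemma 6,

$$\mathbb E\Big[\min_\Lambda R_{n+1}-\inf_{\mathbb R^d}R_{n+1}\Big]\le\frac{16d^2}n+6\,\mathbb E\Gamma'+2\,\mathbb E\Gamma''.$$

Adding the bound of Theorem 2 proves the first assertion.

In the noise-free case, run exponential weights on $\Lambda$ with learning rate one during the second part. Its cumulative loss is at most $2(L^*+\log N)$, where $L^*$ is the least cumulative loss in the list (Freund and Schapire, 1997, Theorem 2). Return a draw from the distribution it used at a uniformly random time. Comparing with a minimizer of $R_{dm+1}$ over $\Lambda$ gives

$$\mathbb ER_{n+1}(\hat f)\le2\,\mathbb E\min_\Lambda R_{dm+1}+\frac{2\log N}{n'}+3\,\mathbb E\Gamma''.$$

Lemma 6 and $\inf R_1=0$ give the second assertion. ∎

The upper bounds in Theorem 5 follow from $\Gamma\le n\gamma$. In general, take

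$$n=\min\Big\{T,\ \Big\lceil\max\{(d/\gamma^2)^{1/3},\,d/\sqrt\gamma\}\Big\rceil\Big\}.$$

In the noise-free case, take $n=\min\{T,\lceil d/\sqrt\gamma\rceil\}$. The stated restriction then gives $\log n\le Cd$.

## 5. Lower Bounds

We now show that the two additional terms are unavoidable.

**Theorem 8.** *Let $d\ge2$, $T\ge1$ and $\gamma>0$. Put*

$$\mu=\frac{(d-1)^2}{30},\qquad \epsilon=\min\Big\{1,\ \max\Big\{\frac\mu T,\sqrt{\mu\gamma}\Big\}\Big\}.$$

*For every forecaster there is a noise-free process with drift at most $\gamma$ on which it mispredicts $Y_{T+1}$ with probability at least $\epsilon/3$.*

Each informative example will measure the unknown parameter in some direction, at a random precision. If the precisions are widely separated, the risks barely depend on the directions. The process can therefore reuse an old direction whenever the new precision is finer than the one last used there. After $n$ informative examples it has used only about $\sqrt n$ directions.

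**Proof.** Put $k=d-1$ and $p_t=(\epsilon-(T+1-t)\gamma/2)_+$. Then

$$p_{T+1}=\epsilon,\qquad\sum_{t\le T}p_t\le\min\{T\epsilon,\epsilon^2/\gamma\}\le\mu. \tag{5}$$

Fix an integer $M\ge\max\{2/\gamma,\,10(T+1)^2\}$. For small $\rho>0$, define

$$\rho_j=\rho^{4^{M-j}},\qquad 1\le j\le M .$$

Thus $\rho_{j-1}=\rho_j^4$ and $\sum_{i\le j}\sqrt{\rho_i}\le2\sqrt{\rho_j}$. Below, $o(1)$ refers to $\rho\to0$ with $d,T,M$ fixed, and is uniform in everything else.

**Step 1: the process.** Fix $\theta\in\mathbb R^k$. Maintain $k$ *piles*. Pile $i$ has a level $\ell_i$, initially $\infty$, and a direction $a_i\in\mathbb R^k$, initially the basis vector $e_i$.

Round $t$ is *active* with probability $p_t$, independently of everything else. An inactive round emits $X_t=0$ and $Y_t=1$, on which no linear classifier errs. An active round draws three independent variables:

- a level $J_t$, uniform on $\{1,\dots,M\}$;
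- a vector $\xi_t$, uniform in the unit ball of $\mathbb R^k$;
- a standard Gaussian $\zeta_t$.

Let $i$ be the smallest index with $\ell_i>J_t$. Place the round on pile $i$ by setting

$$u_t=a_i+\sqrt{\rho_{J_t}}\,\xi_t,\qquad(\ell_i,a_i)\leftarrow(J_t,u_t).$$

If there is no such index, the round *overflows*. In that case set $u_t=e_1+\sqrt{\rho_{J_t}}\,\xi_t$ and change no pile. In either case, emit

$$X_t=\big(u_t,\ \rho_{J_t}\zeta_t-u_t\cdot\theta\big),\qquad Y_t=\operatorname{sgn}(\zeta_t).$$

The process is noise-free, with $w^*=(\theta,1)$. Levels strictly decrease along each pile, so we always have $\|a_i-e_i\|\le2\sqrt\rho$ and $\|u_t\|\le2$.

**Step 2: the drift is small.** Consider $w=(\omega,b)\in\mathbb R^k\times\mathbb R$ on an active round, conditionally on all earlier randomness. If $b=0$, its prediction does not depend on $\zeta_t$, so it errs with probability $1/2$.

If $b\ne0$, put $\Delta=\omega/b-\theta$. At level $j$,

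$$w\cdot X_t=b\,(u_t\cdot\Delta+\rho_j\zeta_t).$$

Let $\phi(s)=\mathbb P(0<\zeta_t<s)\le\min\{s,1/2\}$. Given $u_t$, the error probability is $\phi(|u_t\cdot\Delta|/\rho_j)$ when $b>0$, and one minus this when $b<0$. It suffices to treat $b>0$.

If $\|\Delta\|\le\rho_j^{4/3}$, the error probability at level $j$ is at most $2\rho^{1/3}=o(1)$.

If $\|\Delta\|>\rho_j^{1/3}$, then

$$\frac{u_t\cdot\Delta}{\rho_j}=c+\lambda\,\xi_t\cdot\frac{\Delta}{\|\Delta\|},\qquad\lambda\ge\rho^{-1/6},$$

where $c$ is fixed by the past and $j$. The last inner product has a density bounded in terms of $k$ alone. Hence $|u_t\cdot\Delta|/\rho_j\ge\rho^{-1/12}$ with probability $1-o(1)$. The error probability at level $j$ is then $1/2-o(1)$.

The intervals $(\rho_j^{4/3},\rho_j^{1/3}]$ are disjoint, so at most one level falls under neither case. Let $r$ be the number of levels with $\rho_j^{1/3}<\|\Delta\|$. Averaging over the level, the error probability lies in

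$$\Big[\frac r{2M}-o(1),\ \frac{r+1}{2M}+o(1)\Big],$$

whatever the state of the piles. For small $\rho$, there is therefore a deterministic function $R^\theta:\mathbb R^d\to[0,1]$ such that

$$\sup_w|R_t(w)-p_tR^\theta(w)|\le\frac1{2M}\qquad\text{for all }t. \tag{6}$$

This bound is preserved on averaging over the unobserved randomness, so it holds for the natural filtration. It gives $\delta_t\le\gamma/2+1/M\le\gamma$.

**Step 3: overflow is unlikely.** Condition on round $T+1$ being active. The active levels are all distinct, except with probability at most $\binom{T+1}2/M\le1/20$.

Suppose they are distinct. When a round is placed on pile $i>1$, pile $i-1$ holds a smaller level from an earlier round. By induction, the round ends an increasing subsequence of $i$ levels.

By (5), the probability that the first $T$ rounds contain an increasing subsequence of $k$ active levels is at most

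$$\frac1{k!}\sum_{t_1<\dots<t_k}p_{t_1}\cdots p_{t_k}\le\frac{\mu^k}{(k!)^2}\le\Big(\frac{e^2\mu}{k^2}\Big)^k\le\frac14 .$$

Without such a subsequence, pile $k$ is still empty after time $T$. Let $E$ be the event that round $T+1$ is active and no round overflows. We have shown that $\mathbb P(E)\ge0.7\,\epsilon$.

**Step 4: the next label is unpredictable.** Draw $\theta\sim N(0,I_k)$ independently. Condition on the active times, their levels and the vectors $\xi_t$, and suppose $E$ holds. The piles are now fixed, while $\theta$ and the $\zeta_t$ remain independent standard Gaussians.

Let round $T+1$ have level $j$ and pile $i$. Let $U$ have the final pile directions $a_1,\dots,a_k$ as its rows. For small $\rho$ we have $\|U-I_k\|\le2\sqrt{k\rho}\le1/2$. Thus $\nu=\rho_jU^{-1}e_i$ satisfies

$$\|\nu\|\le2\rho_j,\qquad u_{T+1}\cdot\nu=\rho_j,\qquad a_{i'}\cdot\nu=0\quad(i'\ne i).$$

For each active $t\le T$, put $\beta_t=u_t\cdot\nu/\rho_{J_t}$. We claim that $|\beta_t|\le4\rho$.

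- If $t$ lies on pile $i$, then $J_t>j$. Hence $|\beta_t|\le4\rho_j/\rho_{J_t}\le4\rho_{J_t}^3$.
- If $t$ lies on another pile $i'$, all later rounds on that pile have smaller levels. Hence $\|u_t-a_{i'}\|\le2\rho_{J_t}^2$, and $|\beta_t|\le4\rho_{J_t}\rho_j$.

Now change variables:

$$\theta'=\theta-\zeta_{T+1}\nu,\qquad\zeta_t'=\zeta_t-\zeta_{T+1}\beta_t\quad(t\le T\text{ active}).$$

The last coordinate of $X_t$ equals $\rho_{J_t}\zeta'_t-u_t\cdot\theta'$. The last coordinate of $X_{T+1}$ equals $-u_{T+1}\cdot\theta'$. All inputs, including the test input, are therefore functions of $W=(\theta',(\zeta'_t)_t)$. With probability $1-o(1)$, the active training labels also equal $\operatorname{sgn}(\zeta_t')$.

The vector $(W,\zeta_{T+1})$ is centered Gaussian, of dimension at most $d+T$, with covariance $I+o(1)$. Its law is within $o(1)$ in total variation of the standard Gaussian law. Under that law, $\operatorname{sgn}(\zeta_{T+1})$ is a fair sign independent of $W$. So every forecaster errs with conditional probability at least $1/2-o(1)$.

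For small enough $\rho$, the overall error probability is at least $0.7\,\epsilon\,(1/2-o(1))\ge\epsilon/3$. This is an average over $\theta$, so some fixed $\theta$ attains it. ∎

Theorem 8 and the classical lower bound (Lemma 9 in Appendix A) complete the proof of Theorem 5. For $d=1$, Lemma 9 alone suffices.

The term $d^2/T$ is caused by dependence alone. Run the same construction with the constant probability $p_t=\min\{1,\mu/T\}$. By (6), the risks at *any* two times then differ by at most $1/M$. So $|\operatorname{disc}(q)|\le1/M$ for every probability vector $q$, and $M$ may be arbitrarily large.

The process can even be made stationary. Concatenate independent runs of length $2T+2$, with the same $\theta$ and $p_t=\min\{1,\mu/(2T+1)\}$, and shift time by a uniform phase. The bound (6) still holds. With probability at least $1/2$, the training and test rounds lie within a single run, so only a constant factor is lost.

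The construction uses extremely small scales, and high precision is necessary. For classifiers with $b$-bit weights, Theorem 2 replaces $d^2/n$ by $d\log^2(2+b)/n$.

## 6. Conclusion

For linear classifiers, dependence adds $d^2/T+d\sqrt\gamma$ to the minimax excess risk under discrepancy drift. Forecasting remains possible although the class is not online learnable, and it is strictly harder than learning from independent data. For finite classes with arbitrary bounded losses, every i.i.d. guarantee carries over with a doubly logarithmic overhead.

Our guarantees are in expectation, and the optimal window length depends on $\gamma$. The forecasters of Section 3 come from a minimax argument, and we make no claim of computational efficiency. We have not determined the best power of $\log\log N$ in Theorems 1 and 2.

## Appendix A. Proofs

**Proof of Lemma 3.** A forecaster is a map from the finite set $\mathcal Z^n$ to distributions on $\mathcal F$. These maps form a compact convex subset of a Euclidean space. For each process, $J=\operatorname{Exc}-2\mathbb E\Gamma$ is an affine function on this set.

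A mixture of finitely many processes is again a process, with the mixture index included in $\mathcal G_0$. Its function $J$ is the corresponding mixture of their functions. By the hypothesis and the minimax theorem, some forecaster has $J\le b$ simultaneously for any given finite family of processes. The closed sets $\{J\le b\}$ thus have the finite intersection property, and compactness gives a common point. ∎

The next bound is classical, and its drift term is due to Barve and Long (1997). We include the standard proof in the form needed here.

**Lemma 9.** *Even over independent observations,*

$$\mathcal E_T(d,\gamma)\ge\tfrac1{16}\min\big\{1,\max\{\sqrt{d/T},(d\gamma)^{1/3}\}\big\}.$$

**Proof.** Let $\epsilon$ be four times the right-hand side, and put $p_t=(\epsilon-(T+1-t)\gamma)_+$. For $\sigma\in\{\pm1\}^d$, draw $X_t$ uniformly from $e_1,\dots,e_d$, with $\mathbb E[Y_t\mid X_t=e_i]=\sigma_ip_t$. The drift is at most $\gamma/2$. The classifier $h_\sigma$ is optimal, and each sign predicted incorrectly contributes $\epsilon/d$ to the excess risk.

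Changing one coordinate of $\sigma$ gives two laws of the sample with relative entropy

$$\frac1d\sum_{t\le T}p_t\log\frac{1+p_t}{1-p_t}\le\frac4d\min\{T\epsilon^2,\epsilon^3/\gamma\}\le\frac14 .$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\sigma$, each sign is therefore predicted incorrectly with probability at least $1/4$. The average excess risk is at least $\epsilon/4$. ∎
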